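# A critical penalty ratio for multivariate generalized cross validation in adaptive smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cubic smoothing spline with one smoothing parameter per design interval, for equispaced data with Gaussian errors. The parameters are chosen by minimizing the multivariate generalized cross validation (mGCV) function subject to $\max_i\lambda_i/\min_i\lambda_i\le K$. Kim and Huo (2014) proposed a bound on this ratio as a sufficient condition for consistency. We show that the size of the bound is decisive. There is an absolute constant $K_*\in(1,80]$ such that, for every Riemann integrable regression function, the estimator is consistent when $K<K_*$ and inconsistent when $K>K_*$. Below $K_*$ it attains the rate $n^{-4/5}$ on the Sobolev space $W_2^2$, with no logarithmic factor. For every $K>1$ and every non-affine function in $W_2^2$ it converges no faster than this, and it is not asymptotically optimal.

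**MSC 2020 subject classifications:** Primary 62G20; secondary 62G08.

**Keywords and phrases:** Adaptive smoothing splines, consistency, generalized cross validation, phase transition.

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is to be recovered from
$$y_i=f(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$
where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables. The adaptive cubic smoothing spline minimizes
$$\sum_{i=1}^n\{y_i-g(x_i)\}^2+\int_0^1\lambda(x)g''(x)^2dx \tag{2}$$
over $g\in W_2^2[0,1]$. A constant $\lambda(x)$ gives the ordinary smoothing spline. In that case generalized cross validation (GCV; Craven and Wahba, 1979) is consistent and asymptotically optimal under mild conditions (Li, 1985, 1986), and the probability that it has a minimum at $\lambda=0$ is exponentially small (Wahba and Wang, 1995).

To fit functions of uneven roughness, Pintore, Speckman and Holmes (2006), Liu and Guo (2010) and Wang, Du and Shen (2013) used step functions $\lambda(x)$ with few steps. The last paper notes that more steps tend to overfit. Kim and Huo (2014) considered the finest step function, $\lambda(x)=\lambda_i$ on $[x_i,x_{i+1})$, and chose $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_{n-1})$ by mGCV. They stated that the fit is consistent if $\max_i\lambda_i/\min_i\lambda_i$ stays bounded, and asymptotically optimal under an additional condition on the risk.

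General results on selecting linear smoothers do not settle this question. Kneip (1994) treats ordered families and finite unions of them. Bellec and Yang (2020) show that aggregating over $q$ penalty matrices, each with a free scale, adds $O(\sigma^2(1+\log q)/n)$ to the mean squared error. Here the two-valued penalty functions alone have $\log q$ of order $n$.

We determine how far a bound $K$ on the ratio can be taken in model (1). There is a critical value $K_*\in(1,80]$, which depends on neither $f$ nor $\sigma$, and the following hold.

- If $K<K_*$, mGCV is consistent for every Riemann integrable $f$ and satisfies an oracle inequality, although it tunes $n-1$ parameters.
- If $K>K_*$, mGCV is inconsistent for every Riemann integrable $f$, including $f=0$.
- If $K>1$, mGCV is not asymptotically optimal for any non-affine $f\in W_2^2$. For $1<K<K_*$ its loss at every such $f$ is of exact order $n^{-4/5}$.

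The local bandwidth is proportional to $\lambda(x)^{1/4}$, and $80<3^4$. Allowing the bandwidth to vary by a factor of three therefore destroys consistency. We do not find the numerical value of $K_*$, or decide consistency at $K=K_*$.

The main difficulty is to show that there is no gap between the consistent and inconsistent ranges. We adapt two ideas from other fields: subadditivity of random minimum problems, as in stochastic homogenization (Dal Maso and Modica, 1986), and strict monotonicity through local modifications, as in percolation (Aizenman and Grimmett, 1991).

Section 2 reviews the estimator and the earlier claims. Section 3 states the results, Section 4 constructs the example giving $K_*\le80$, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. A review of adaptive smoothing splines and mGCV

### 2.1. The smoothing matrix

Rescale to unit spacing and put $\mu_i=1/(n^3\lambda_i)$. We use $\boldsymbol\lambda$ and $\mu$ interchangeably. Let $Q$ be the second difference matrix, $(Qg)_j=g_{j-1}-2g_j+g_{j+1}$ for $2\le j\le n-1$. Vectors indexed by the rows of $Q$ are extended by zero. Define the symmetric tridiagonal matrix $B=B(\mu)$ by
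$$u^TBu=\frac13\sum_{i=1}^{n-1}\mu_i(u_i^2+u_iu_{i+1}+u_{i+1}^2).$$
Thus $\frac13(\min\mu)I\preceq B\preceq(\max\mu)I$.

If $N_j$ is the hat function at $j$, then $(Qg)_j=\int N_jg''$ and $B_{jk}=\int\mu N_jN_k$. Hence the least penalty compatible with a vector of values $g$ is $g^T\Omega g$, where $\Omega=Q^TB^{-1}Q$. The fitted vector is $\hat{\mathbf f}=Sy$, where $S=(I+\Omega)^{-1}$. As in Reinsch (1967),
$$A:=I-S=Q^TTQ,\qquad T=H^{-1},\qquad H=B+QQ^T. \tag{3}$$
We use this exact matrix, and not the approximation in Theorem 3 of Kim and Huo (2014). When all $\mu_i$ equal $b$ we write $S_b$, $A_b$ and $\Omega_b$.

### 2.2. mGCV and the ratio condition

With $\mathbf f=(f(x_1),\dots,f(x_n))^T$, the criterion and the loss are
$$\mathrm{mGCV}_n(\boldsymbol\lambda)=\frac{n\|Ay\|^2}{(\operatorname{tr}A)^2},\qquad L_n(\boldsymbol\lambda)=\frac1n\|Sy-\mathbf f\|^2 .$$
For $1\le K\le\infty$, let $\Lambda_K$ be the set of positive vectors with $\max_i\lambda_i/\min_i\lambda_i\le K$. The infimum of mGCV over this set need not be attained. We let $\hat{\boldsymbol\lambda}_K$ be any measurable choice in $\Lambda_K$ that comes within $\sigma^2/n$ of it. The choice is *consistent* if $L_n(\hat{\boldsymbol\lambda}_K)\to0$ in probability, and *asymptotically optimal* if
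$$L_n(\hat{\boldsymbol\lambda}_K)\Big/\inf_{\boldsymbol\lambda\in\Lambda_K}L_n(\boldsymbol\lambda)\to1\quad\text{in probability}. \tag{4}$$

The corresponding statements of Kim and Huo (2014) are their Corollary 8 and Theorem 10. They place the ratio condition on the unrestricted minimizer. Our case $K=\infty$ covers that minimizer, while a finite $K$ enforces the condition.

Their arguments extend Li's, but do not control the supremum over $\boldsymbol\lambda$. Li's proofs use eigenvectors common to all the smoothers, which are not available here. Also, their inequality (29) bounds a supremum by Chebyshev's inequality at a single $\boldsymbol\lambda$. We use none of their results.

## 3. The critical ratio

### 3.1. Consistency of mGCV

Our benchmark is the usual bound on the risk of an ordinary spline,
$$r_n(f)=\frac1n\inf_{b>0}\{\mathbf f^TA_b\mathbf f+\sigma^2\operatorname{tr}S_b\}.$$
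Here $\mathbf f^TA_b\mathbf f$ is the minimum of (2) for noiseless data. The choice $b=n^{-16/5}$ shows that $r_n(f)=O(n^{-4/5})$ uniformly over $\int f''^2\le C$. Approximation by smooth functions then gives $r_n(f)\to0$ for every Riemann integrable $f$.

**Theorem 1** (Critical ratio). *There is an absolute constant $K_*\in(1,80]$ such that the following hold in model (1) whenever $r_n(f)\to0$.*

*(i) If $1\le K<K_*$, then $L_n(\hat{\boldsymbol\lambda}_K)=O_p(r_n(f))$. In particular, $\hat{\boldsymbol\lambda}_K$ is consistent.*

*(ii) If $K_*<K\le\infty$, there is $c_K>0$, depending only on $K$, such that with probability tending to one*
$$L_n(\hat{\boldsymbol\lambda}_K)\ge c_K\sigma^2\quad\text{and}\quad \mathrm{mGCV}_n(\hat{\boldsymbol\lambda}_K)\le(1-c_K)\sigma^2 .$$

The proof is in Appendix D. In case (ii) the risk estimate $\sigma^2-\sigma^4/\mathrm{mGCV}_n$ falls below a negative constant. It therefore cannot estimate a loss uniformly in $\boldsymbol\lambda$, which disproves Theorem 4 of Kim and Huo (2014).

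Part (i) comes from a finite sample inequality, proved in Appendix C.

**Theorem 2** (Oracle inequality). *Let $1\le K<K_*$. There are $c,C>0$, depending only on $K$, such that in model (1), for all $n\ge4$, $f$ and $D$ with $nr_n(f)/\sigma^2\le D\le cn$,*
$$\mathbb P\{L_n(\hat{\boldsymbol\lambda}_K)>C\sigma^2D/n\}\le Ce^{-cD}.$$

### 3.2. Failure of asymptotic optimality

The next result shows that the rate $n^{-4/5}$ cannot be improved at any non-affine function, however smooth.

**Theorem 3.** *In model (1), let $f\in W_2^2[0,1]$ be non-affine and let $1<K\le\infty$. There is $c=c(f,\sigma,K)>0$ such that*
$$\mathbb P\{L_n(\hat{\boldsymbol\lambda}_K)\ge cn^{-4/5}\}\to1,\qquad\text{whereas}\qquad\inf_{\boldsymbol\lambda\in\Lambda_1}L_n(\boldsymbol\lambda)=o_p(n^{-4/5}).$$
*In particular, the ratio in (4) tends to infinity in probability.*

The proof is in Appendix E. Thus mGCV loses by an unbounded factor even to the best constant penalty.

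### 3.3. Definition of the critical ratio

From now on $\sigma=1$, which is no restriction. For $b>0$ let $\mathcal B(b,K)=[b,Kb]^{n-1}$ and
$$\ell=\max(1,b^{-1/4}),\qquad d=d(b)=n/\ell,\qquad \rho=\min(1,b^{-1}).$$
For $\mu\in\mathcal B(b,100)$ these are the orders of the bandwidth, the degrees of freedom (when $d\ge1$) and $\|A\|$. Note that $b\rho\ell^4=1$. By Lemma 6 in Appendix A, there are absolute constants $c_0,C_0>0$ such that, for these $\mu$ and $d\ge1$,
$$s(\mu):=\frac n{\operatorname{tr}A}\in I_b:=\Big[\max\Big(1,\frac{c_0}\rho\Big),\;1+\frac{C_0}{\rho\ell}\Big].$$
Every $s\in I_b$ is of order $1/\rho$.

Following the connection between GCV and Stein's risk estimate in Li (1985), define
$$U(\mu,s)=s^2\|A\epsilon\|^2-\|\epsilon\|^2+2\operatorname{tr}(I-sA).$$
When $f=0$ we have $U(\mu,s(\mu))=n\,\mathrm{mGCV}_n-\|\epsilon\|^2$. Put
$$F_n(b,s,K)=\min_{\mu\in\mathcal B(b,K)}U(\mu,s),\qquad E_n(b,s,K)=\mathbb EF_n(b,s,K).$$

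**Proposition 4.** *There are absolute constants $d_0,c_1,C_1>0$ and $\tau_0\in(0,1/10]$ such that, whenever $d\ge d_0$, $s\in I_b$ and $1\le K\le90$:*

*(i) $E_n(b,s,K)\ge\{c_1-C_1(K-1)\}d$;*

*(ii) $E_n(b,s,(1+\tau)K)\le E_n(b,s,K)-c_1\tau d$ for $0<\tau\le\tau_0$;*

*(iii) $\limsup_{N\to\infty}E_N(b,s,K)/N\le\{E_n(b,s,K)+C_1\sqrt d\}/n$.*

The proof is in Appendix B. Call $K\in[1,90]$ *unstable* if $\limsup_NE_N(b,s,K)/N<0$ for some fixed $b>0$ and $s\in I_b$. We define $K_*$ as the infimum of the unstable values. Part (i) gives $K_*>1$, and Section 4 gives $K_*\le80$.

Suppose $K<K_*$, and choose $\tau\le\tau_0$ with $(1+\tau)K<K_*$. Part (iii) forces $E_n(b,s,(1+\tau)K)\ge-C_1\sqrt d$. Part (ii) then yields
$$E_n(b,s,K)\ge c_1\tau d-C_1\sqrt d\qquad(d\ge d_0,\ s\in I_b). \tag{5}$$
So below $K_*$ the criterion charges a fixed amount for each degree of freedom spent on noise, at every bandwidth with $d$ large. This is why the two ranges in Theorem 1 meet.

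## 4. An explicit example

We divide the data into triples, and raise the penalty on those triples that happen to be nearly collinear.

**Proposition 5.** *The value $K=80$ is unstable.*

*Proof.* Let $n=3k$. Let $q_j$ be the vector $(1,-2,1)/\sqrt6$ supported on the triple $\{3j-2,3j-1,3j\}$. The variables $Z_j=q_j^T\epsilon$ are independent and standard normal. Let $z_0<0.525$ satisfy $\mathbb P(|Z_j|\le z_0)=0.4$. Put $\eta_j=80$ if $|Z_j|\le z_0$, and $\eta_j=1$ otherwise. The normal density decreases in $|z|$, so $\mathbb E[Z_j^2;|Z_j|\le z_0]\le0.4z_0^2/3\le0.03675$. Hence
$$\mathbb E\eta_j=32.6,\qquad \mathbb E\eta_jZ_j^2\le3.904,\qquad \mathbb E\eta_j^2Z_j^2\le236.2 .$$

Set $\mu_i=1/\eta_j$ on the two intervals inside triple $j$, and $\mu_i=1$ on the intervals between triples. Eliminating the rows $3j-1$ of $B$ gives
$$\Omega=\sum_{j=1}^k9\eta_jq_jq_j^T+\Omega',\qquad \Omega'=V^T\tilde B^{-1}V .$$
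Here $\tilde B$ is the Schur complement. Writing $v=Qy$, the vector $Vy$ consists of the pairs
$$\big(v_{3j}-\tfrac14v_{3j-1},\ v_{3j+1}-\tfrac14v_{3j+2}\big),\qquad 1\le j<k.$$
We have $B\preceq I$, and dropping the intervals inside the triples decreases $B$. Therefore
$$V^TV\preceq\Omega'\preceq\bar\Omega:=V^T\Big[\bigoplus_{j<k}\begin{pmatrix}4&-2\\-2&4\end{pmatrix}\Big]V .$$

The matrix $QQ^T$ has entries $6,-4,1$ at lags $0,1,2$. So each pair in $V\epsilon$ has variances $67/8$ and covariance $-9/2$. The vector $Vq_j$ has at most two nonzero pairs, each equal to $(-11/2,1)/\sqrt6$ up to order. Finally, $\|Q\|^2\le16$, and the map $v\mapsto Vy$ has squared norm at most $9/8$. These facts give
$$\operatorname{tr}\Omega'\ge\tfrac{67}4(k-1),\qquad \operatorname{tr}\bar\Omega\le85k,\qquad q_j^T\bar\Omega q_j\le49,\qquad\|\bar\Omega\|\le108 .$$

Changing the sign of $Z_j$ does not change $\Omega'$. Hence $\mathbb E[\eta_jZ_jq_j^T\Omega'\epsilon]=\mathbb E[\eta_jZ_j^2\,q_j^T\Omega'q_j]$. Also $\|\Omega'\epsilon\|^2\le108\,\epsilon^T\bar\Omega\epsilon$. For large $k$ we obtain
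$$\mathbb E\|\Omega\epsilon\|^2\le k\,(81\cdot236.2+18\cdot49\cdot3.904+108\cdot85)\le31760k,$$
$$\mathbb E\operatorname{tr}\Omega\ge9\cdot32.6\,k+16.75(k-1)\ge310k .$$
Thus $n\,\mathbb E\|\Omega\epsilon\|^2/(\mathbb E\operatorname{tr}\Omega)^2\le95280/96100<0.992$.

Now use the vector $80b\mu\in\mathcal B(b,80)$. Its residual matrix satisfies $80bA=\Omega+O(1/b)$ in operator norm, uniformly in $n$ and $\epsilon$. Fix $b$ large and put $s=n/\mathbb E\operatorname{tr}A$, which belongs to $I_b$. For all large $k$,
$$E_n(b,s,80)\le s^2\,\mathbb E\|A\epsilon\|^2-n\le-0.005n .$$
Apply Proposition 4(iii) with one sufficiently large $n$. □

## 5. Conclusion

For equispaced Gaussian data and one parameter per design interval, a bound on the penalty ratio makes mGCV consistent below a universal constant and inconsistent above it. No fixed bound greater than one gives asymptotic optimality at a non-affine function in $W_2^2$. These results concern global minimization over $n-1$ parameters. They do not conflict with the favorable simulations of Kim and Huo (2014), which use few pieces and a local search. The bound 80 has not been optimized, and the value of $K_*$ and consistency at $K_*$ remain open.

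## Appendix A: Preliminary estimates

In Appendices A and B, $c$ and $C$ are positive absolute constants, and $\mu\in\mathcal B(b,100)$. Write $J(g)=g^T\Omega_1g$.

**Lemma 6.** *The nonzero eigenvalues of $\Omega_1$, in increasing order, satisfy $\gamma_j\asymp(j/n)^4$ and $\gamma_j\le48$. For $t\ge1$ and $g\in\mathbb R^n$,*
$$S_b\preceq S\preceq100S_b,\qquad S_{tb}\preceq tS_b,\qquad A_b\preceq tA_{tb}, \tag{6}$$
$$QQ^T\preceq48\rho H,\qquad\|A\|\le48\rho,\qquad\operatorname{tr}A\asymp n\rho,\qquad\operatorname{tr}S\asymp1+d, \tag{7}$$
$$J(Sg)\le100\min\{J(g),\ b\,g^TSg\}, \tag{8}$$
$$\langle\epsilon,g\rangle^2\le\epsilon^TS_b\epsilon\,\{\|g\|^2+J(g)/b\}. \tag{9}$$

*Proof.* The square of the tridiagonal matrix with entries $-1,2,-1$ has eigenvalues $16\sin^4\{j\pi/(2n-2)\}$. The matrix $QQ^T\preceq16I$ exceeds it by a nonnegative matrix of rank two. Interlacing and the bounds on $B$ give the claim about $\gamma_j$.

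The bounds $\Omega_1/(100b)\preceq\Omega\preceq\Omega_1/b$ give (6). The first two statements in (7) follow from $B\succeq bI/3$ and (3). The trace estimates follow by summing over the eigenvalues. For (8), note that $S\Omega S$ is dominated by both $\Omega$ and $S$. Inequality (9) is Cauchy–Schwarz. □

For $1\le D\le n$, let $\mathcal E_D$ be the event that $\|\epsilon\|^2\le2n$ and
$$c\,d(b)\le\epsilon^TS_b\epsilon\le C\,d(b)\quad\text{for all }b\text{ with }d(b)\ge D .$$

**Lemma 7.** *For suitable constants, $\mathbb P(\mathcal E_D)\ge1-Ce^{-cD}$. If $d\ge1$, $s\in I_b$, $K\le100$ and $0<\delta\le1$, then*
$$\mathbb P\{|F_n(b,s,K)-E_n(b,s,K)|>\delta d\}\le2e^{-c\delta^2d}. \tag{10}$$

*Proof.* If $0\preceq G\preceq I$, then $\epsilon^TG\epsilon$ lies within a factor two of $\operatorname{tr}G$ except with probability $2e^{-c\operatorname{tr}G}$ (Laurent and Massart, 2000, Lemma 1). Apply this to $I$ and to $S_b$ for $b=16^{-k}\le1$ with $d(b)\ge D/2$. A union bound and monotonicity in $b$ prove the first claim.

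For locally Lipschitz $F$, the Maurey–Pisier inequality (Pisier, 1986) states that
$$\mathbb Ee^{t(F-\mathbb EF)}\le\mathbb Ee^{\pi^2t^2\|\nabla F\|^2/8}.$$
The gradient of $U$ in $\epsilon$ is $-2(I+sA)(I-sA)\epsilon$, and $\|sA\|\le C$. If $b\le1$, then $I-sA=S-(s-1)A$ with $0\le s-1\le C/\ell$. If $b\ge1$, then $\ell=1$. In both cases, almost everywhere,
$$\|\nabla F_n\|^2\le C\epsilon^T(S_b+\ell^{-2}I)\epsilon .$$
This matrix has norm at most 2 and trace at most $Cd$. So $\mathbb Ee^{t(F_n-E_n)}\le e^{Ct^2d}$ for $|t|\le c$, and (10) follows. □

The next lemma localizes the spline, however rapidly $\mu$ oscillates. Its proof uses the exponential weights of Combes and Thomas (1973). For $\zeta\in\mathbb R^n$ put
$$u[\zeta]=TQ\zeta,\qquad z[\zeta]=TQA\zeta .$$

**Lemma 8.** *There is an absolute $\kappa>0$ such that, with terms whose indices are out of range omitted,*
$$|T_{jk}|+\ell|T_{j+1,k}-T_{jk}|\le\frac C{b\ell}e^{-\kappa|j-k|/\ell}, \tag{11}$$
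$$|z_j|\le C\rho\Big(|u_j|+\frac1\ell\sum_ke^{-\kappa|j-k|/\ell}|u_k|\Big). \tag{12}$$
*If $\zeta$ is a centered random vector with covariance at most $I$, then*
$$\mathbb E\sup_{\mu\in\mathcal B(b,100)}\big\{u_j^2+\ell^2(u_{j+1}-u_j)^2+\rho^{-2}z_j^2\big\}\le\frac{C\rho}{b\ell}. \tag{13}$$

*Proof.* Let $H_0=bI+QQ^T$, $T_0=H_0^{-1}$ and $p(t)=2-2\cos t$. In the formula $a^TT_0a=\sup_v(2a^Tv-v^TH_0v)$, enlarge the supremum to all square summable sequences on $\mathbb Z$. This gives $a^TT_0a\le(2\pi)^{-1}\int_{-\pi}^\pi|\hat a|^2/(b+p^2)$. For the coordinate vectors $e_j$ it follows that
$$e_j^TT_0e_j\le\frac C{b\ell},\qquad(e_{j+1}-e_j)^TT_0(e_{j+1}-e_j)\le\frac C{b\ell^3}. \tag{14}$$

Let $\omega$ be diagonal with entries $\omega_i=e^{\alpha(i-j)}$, where $\alpha=\pm\kappa/\ell$. The matrix $\omega QQ^T\omega^{-1}$ is Toeplitz, and the real part of its symbol is
$$(2-2\cos t\cosh\alpha)^2-4\sin^2t\sinh^2\alpha\ \ge\ p^2-C\alpha^2p\ \ge\ p^2/2-C\alpha^4 .$$
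Moreover $\alpha^4\le\kappa^4b$ and $\|\omega B\omega^{-1}-B\|\le C\kappa b$. For small $\kappa$, the matrix $\tilde H=\omega H\omega^{-1}$ therefore satisfies $v^T\tilde Hv\ge v^TH_0v/4$ for all $v$. This implies
$$|a^T\tilde H^{-1}a'|\le4(a^TT_0a)^{1/2}(a'^TT_0a')^{1/2}.$$
Choose the sign of $\alpha$ so that $\omega_k=e^{-\kappa|j-k|/\ell}$. We have $T=\omega^{-1}\tilde H^{-1}\omega$ and $\omega^{-1}(e_{j+1}-e_j)=e_{j+1}-e_j+O(1/\ell)e_{j+1}$. Hence (14) gives (11).

For (12), apply (11) to $z=u-TBu$ when $b\le1$, and to $z=TQQ^Tu$ when $b\ge1$.

Finally, $u^0=T_0Q\zeta$ does not depend on $\mu$ and has covariance at most $16\rho T_0$. Also $u=u^0+T(bI-B)u^0$. By (11),
$$|u_j|+\ell|u_{j+1}-u_j|\le|u_j^0|+\ell|u_{j+1}^0-u_j^0|+\frac C\ell\sum_ke^{-\kappa|j-k|/\ell}|u_k^0| .$$
Now (13) follows from (14), (12) and Minkowski's inequality. □

## Appendix B: Proof of Proposition 4

For $\theta\in[0,1]^{n-1}$ consider the path $\mu_i(1+\tau\theta_i)$, $\tau\ge0$, while it stays in $\mathcal B(b,100)$. Let $B_\theta=B((\theta_i\mu_i)_i)$, and let dots denote derivatives in $\tau$. Then
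$$\dot A=-Q^TTB_\theta TQ,\qquad\ddot A=2Q^TTB_\theta TB_\theta TQ .$$
Along the path, $B_\theta\preceq B\preceq H$ and $Q^TTBTQ=AS$. So $-\dot A$ and $\ddot A/2$ lie between $0$ and $AS$. For any matrix $G$ in this range, (7) and Cauchy–Schwarz give
$$\|G\epsilon\|^2+|\langle A\epsilon,G\epsilon\rangle|\le C\rho^2\epsilon^TS\epsilon,\qquad\operatorname{tr}G\le C\rho d .$$
Consequently
$$|\dot U|+|\ddot U|\le CY,\qquad Y:=\epsilon^TS_b\epsilon+d,\qquad\mathbb EY\le Cd. \tag{15}$$

**Proof of (i).** At the constant vector $\mu=b$ we have $\mathbb EU=\operatorname{tr}(I-sA_b)^2$. The $j$th nonzero eigenvalue of $sA_b$ is at most $s\gamma_j/b\le C(j/d)^4$. Hence $\mathbb EU\ge cd$. Every point of $\mathcal B(b,K)$ is reached from the constant vector by a path with $\tau\le K-1$, so (15) proves (i).

**Proof of (ii).** Divide the design intervals into disjoint windows of $\lceil M\ell\rceil$ consecutive intervals, discarding any remainder. The absolute constant $M$ is fixed below. For large $d_0$ there are at least $cd$ windows. Write $B_W$ for $B_\theta$ when $\theta$ is the indicator of the window $W$. In this direction, at $\tau=0$,
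$$-\dot U=2s^2\,z[\epsilon]^TB_Wu[\epsilon]-2s\operatorname{tr}(B_WTQQ^TT). \tag{16}$$
By (7), $TQQ^TT\preceq C\rho T\preceq C\rho T_0$. So (14) bounds the subtracted term by $CM$.

*Step 1: a direction that works for every $\mu$.* Fix $\chi_0\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$. Let $i_0$ be a central node of $W$. Take $\psi_i$ proportional to $\chi_0((i-i_0)/\ell)$, normalized so that $\phi=Q^T\psi$ is a unit vector. The discrete Poincaré inequality gives $\|\psi\|\le C\ell^2$. Smoothness of $\chi_0$ then gives $\|Q\phi\|\le C\ell^{-4}\|\psi\|\le C\ell^{-2}$.

The vector $\phi$ lies in the range of $\Omega$. On that range $(AS)^{-1}=\Omega^{-1}+2I+\Omega$, and $\phi^T\Omega^{-1}\phi=\psi^TB\psi$. Hence
$$\phi^T(AS)^{-1}\phi\le Cb\ell^4+2+C/(b\ell^4)\le C/\rho .$$
Two applications of Cauchy–Schwarz give
$$z[\phi]^TBu[\phi]=\phi^TA^2S\phi\ge(\phi^TAS\phi)^2\ge c\rho^2 .$$
Since $\sum_k|(Q\phi)_k|\le C\ell^{-3/2}$, (11) and (12) give
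$$|u[\phi]_j|+\rho^{-1}|z[\phi]_j|\le C\{\rho/(b\ell)\}^{1/2}e^{-c|j-i_0|/\ell}.$$
Thus the intervals outside $W$ contribute at most $C\rho^2e^{-cM}$ to $z[\phi]^TBu[\phi]$. Fix $M$ large enough that, for all $\mu\in\mathcal B(b,100)$,
$$z[\phi]^TB_Wu[\phi]\ge c\rho^2,\qquad u[\phi]^TB_Wu[\phi]\le C\rho,\qquad z[\phi]^TB_Wz[\phi]\le C\rho^3. \tag{17}$$

*Step 2: the gain in one window.* Write $\epsilon=Z\phi+\zeta$, where $Z$ is standard normal and independent of $\zeta$. Put
$$X^2=\sup_{\mu\in\mathcal B(b,100)}\big\{\rho^{-1}u[\zeta]^TB_Wu[\zeta]+\rho^{-3}z[\zeta]^TB_Wz[\zeta]\big\}.$$
By (13), $\mathbb EX^2\le C$. By (17) and Cauchy–Schwarz,
$$z[\epsilon]^TB_Wu[\epsilon]\ge\rho^2(cZ^2-C|Z|X-X^2).$$
Since $s\asymp1/\rho$, the quantity (16) is bounded below, for all $\mu$ at once, by
$$\Gamma_W=cZ^2-CX^2-C .$$
The variables $X$ and $Z$ are independent. Jensen's inequality conditional on $Z$ therefore gives $\mathbb E(\Gamma_W)_+\ge\mathbb E(cZ^2-C')_+$, which is a positive absolute constant.

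*Step 3: adding the gains.* Start at a minimizer of $U$ on $\mathcal B(b,K)$. Let $\theta$ indicate the union of the windows with $\Gamma_W>0$. At time $\tau$ the path is in $\mathcal B(b,(1+\tau)K)$. The first derivative is linear in $\theta$, so (15) yields
$$F_n(b,s,(1+\tau)K)\le F_n(b,s,K)-\tau\sum_W(\Gamma_W)_++C\tau^2Y .$$
Take expectations and choose $\tau_0$ small.

**Proof of (iii).** Split $N$ observations into $k=\lfloor N/n\rfloor$ blocks. All have length $n$, except that the last has length in $[n,2n)$. On each block choose $\mu$ to minimize its own $U$, and put $\mu_i=b$ between blocks. Let $A$ be the residual matrix of the full problem, and let $A'$ be the direct sum of the residual matrices of the blocks.

A cut between nodes $j$ and $j+1$ is crossed by rows $j$ and $j+1$ of $Q$. Let $\mathcal V$ be the space of vectors vanishing on all such rows. Since $H$ is pentadiagonal, its restriction to $\mathcal V$ is block diagonal. Therefore $A'\epsilon=Q^Tu'$, where $u'$ is the $H$-orthogonal projection of $u=u[\epsilon]$ on $\mathcal V$. The same description holds for every data vector at fixed $\mu$, so $A'\preceq A$. In particular, $\operatorname{tr}A\ge\operatorname{tr}A'$.

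Put $a=u-u'$. Then $a^THa\le v^THv$ for any $v$ agreeing with $u$ on the crossing rows. Near each cut take
$$v_i=\chi_0\big((i-j)/(2\ell)\big)\{u_j+(i-j)(u_{j+1}-u_j)\}.$$
For large $d_0$ these pieces do not interact. Each contributes at most
$$C(b\ell+\ell^{-3})\{u_j^2+\ell^2(u_{j+1}-u_j)^2\}$$
to $v^THv$. Since $\ell^{-3}\le b\ell$, (13) gives $\mathbb E\,a^THa\le C\rho k$. The supremum in (13) covers the dependence of $\mu$ on $\epsilon$.

Now
$$\|A\epsilon\|^2-\|A'\epsilon\|^2=\|Q^Ta\|^2+2\langle Q^Tu',Q^Ta\rangle .$$
By (7), the first term has mean at most $C\rho^2k$. The second has mean at most $C\rho^2k\sqrt d$, by Cauchy–Schwarz in each of two cases.

- If $b\ge1$, use $\mathbb E\|Q^Tu'\|^2\le C\rho^2N$ and $d=n$.
- If $b\le1$, orthogonality gives $\langle Q^Tu',Q^Ta\rangle=-u'^TBa$. Here $u'^TBu'$ is the sum of the forms $\epsilon^TAS\epsilon$ of the blocks, so its mean is at most $Ckd$ by (6) and (7).

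Multiplying by $s^2\le C\rho^{-2}$, we conclude that, as $N\to\infty$,
$$E_N(b,s,K)\le(k-1)E_n(b,s,K)+Ck\sqrt d+O(1).$$
This proves (iii). □

## Appendix C: Proof of Theorem 2

Constants may now depend on $K<K_*$. We may assume that $D$ exceeds a large constant, since the probability bounds are otherwise trivial. For a given $\mu$, the quantities $\ell,d,\rho$ refer to $b=\min\mu$.

**Lemma 9.** *With probability at least $1-Ce^{-cD}$, every $\mu\in\Lambda_K$ with $d\ge D$ satisfies*
$$s(\mu)^2\|A\epsilon\|^2\ge\|\epsilon\|^2+cd .$$

*Proof.* Fix $K'\in(K,K_*)$ and let $b_k=(K'/K)^k$, $k\in\mathbb Z$. If $b_k\le\min\mu<b_{k+1}$, then $\mu\in\mathcal B(b_k,K')$ and $d(b_k)\ge d/3$. By (5), there is $\delta\in(0,1)$ such that $E_n(b_k,s,K')\ge3\delta d(b_k)$ for all $s\in I_{b_k}$ whenever $d(b_k)\ge D/3$.

Consider one such box, with its own $\ell$ and $\rho$. On $\{\|\epsilon\|^2\le2n\}$ we have $|\partial U/\partial s|\le C\rho n$, and $I_{b_k}$ has length at most $C/(\rho\ell)$. So a grid of $O(1/\delta)$ values of $s$ approximates $U$ within $\delta d(b_k)$. Apply (10) at these values, for all $b_k\le n$ with $d(b_k)\ge D/3$. The total failure probability is at most $Ce^{-cD}+C(\log n)e^{-cn}$. Taking $s=s(\mu)$ proves the claim when $\min\mu\le n$.

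If $\min\mu\ge n$, then $s(\mu)A=n\Omega/\operatorname{tr}\Omega+O(1/n)$ in operator norm. The leading term is bounded and is invariant under rescaling of $\mu$. Rescaling to $\min\mu=n$ therefore changes $s(\mu)^2\|A\epsilon\|^2$ by $O(1)$, while $d=n$ is unchanged. □

*The signal.* Let $b_*=(D/n)^4$, so that $d(b_*)=D$. Some $b$ satisfies $\mathbf f^TA_b\mathbf f+\operatorname{tr}S_b\le2D$. By (7) and $D\le cn$, this $b$ is at most $Cb_*$. Put $g=S_{b_*}\mathbf f$ and $h=\mathbf f-g$. Then (6) gives
$$\|h\|^2+J(g)/b_*=\mathbf f^TA_{b_*}\mathbf f\le CD. \tag{18}$$
We work on the intersection of $\mathcal E_D$, the event of Lemma 9, and $\{|\langle h,\epsilon\rangle|\le D\}$. Its probability is at least $1-Ce^{-cD}$.

For $\mu\in\Lambda_K$ with $b\ge b_*$ and $s=s(\mu)$, we claim that
$$\big|s^2\|Ay\|^2-s^2\|A\epsilon\|^2\big|\le C\sqrt{Dd}. \tag{19}$$
First, $s^2\|A\mathbf f\|^2\le C\rho^{-1}\mathbf f^TA_b\mathbf f\le CD$. For $b\ge1$ this uses $bA_b\preceq\Omega_1\preceq49A_1\preceq49A_{b_*}$. In that case $d=n$, and Cauchy–Schwarz bounds the cross term. For $b\le1$, write
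$$\langle A\mathbf f,A\epsilon\rangle=\langle h,\epsilon\rangle-\langle(S-S_{b_*})\mathbf f,\epsilon\rangle-\langle A\mathbf f,S\epsilon\rangle .$$
The nonnegative matrix $S-S_{b_*}$ is dominated by both $A_{b_*}$ and $S$. So each of the last two terms is at most $(\mathbf f^TA_{b_*}\mathbf f)^{1/2}(\epsilon^TS\epsilon)^{1/2}\le C\sqrt{Dd}$ in absolute value. This proves (19).

*The selected scale.* At the constant vector $b_*$ we have $s\le1+CD/n$. Hence (19) gives
$$\|y-\hat{\mathbf f}\|^2\le n\,\mathrm{mGCV}_n(\hat{\boldsymbol\lambda}_K)\le\|\epsilon\|^2+CD. \tag{20}$$
Let $\hat b$ and $\hat d$ correspond to $\hat{\boldsymbol\lambda}_K$. If $\hat b\ge b_*$, then Lemma 9, (19) and (20) give $c\hat d-C(D\hat d)^{1/2}\le CD$, so $\hat d\le CD<n$. Thus $\hat b\le Cb_*$ in every case.

*The loss.* Apply (8) to each term of $\hat{\mathbf f}=Sg+Sh+S\epsilon$. With (18) and $\mathcal E_D$, this gives $J(\hat{\mathbf f})\le Cb_*D$. Put $\Delta=\hat{\mathbf f}-\mathbf f$. By (9) at $b_*$,
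$$\langle\epsilon,\Delta\rangle=\langle\epsilon,\hat{\mathbf f}-g\rangle-\langle\epsilon,h\rangle\le C\sqrt D\,\|\Delta\|+CD .$$
By (20), $\|\Delta\|^2\le2\langle\epsilon,\Delta\rangle+CD$. Hence $\|\Delta\|^2\le CD$. □

## Appendix D: Proof of Theorem 1

The bounds $1<K_*\le80$ follow from Propositions 4(i) and 5. Since $\operatorname{tr}S_b\ge2$, we have $nr_n(f)\ge2$. Part (i) follows from Theorem 2 with $D$ a large multiple of $nr_n(f)$.

For (ii), choose an unstable $K'<K$, together with its fixed $b$ and $s$. By (10), there is $\delta>0$ such that $F_n(b,s,K')\le-2\delta n$ with probability tending to one. By (18) with $D=nr_n(f)$, we have $\|A\mathbf f\|^2\le\mathbf f^TA_b\mathbf f=o(n)$ uniformly on $\mathcal B(b,K')$. Also $\|\epsilon\|^2=n+o_p(n)$. So, with probability tending to one, the minimizer of $U$ satisfies
$$2s\operatorname{tr}A\ge s^2\|Ay\|^2+(1+\delta)n\ge2s\|Ay\|\sqrt{(1+\delta)n}.$$
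Its mGCV value is therefore at most $1/(1+\delta)$. It follows that
$$n^{-1}\|y-\hat{\mathbf f}\|^2\le\mathrm{mGCV}_n(\hat{\boldsymbol\lambda}_K)\le(1+\delta)^{-1}+n^{-1}.$$
The triangle inequality gives $L_n(\hat{\boldsymbol\lambda}_K)^{1/2}\ge1-(1+\delta)^{-1/2}-o_p(1)$. □

## Appendix E: Proof of Theorem 3

By Theorem 1(ii) we may assume $K\le90$. Put $m=n^{1/5}$ and $w=n^{4/5}$, so that $w^4=mn^3$. We work on $\mathcal E_{\sqrt m}$, whose probability tends to one. Constants $C$ may depend on $f$, but not on the $\eta$ and $\chi$ introduced below. Note that $J(\mathbf f)\le n^{-3}\int f''^2$.

For each fixed $t\ge1$ and large $n$, inequality (9) at $b=(t/w)^4$ gives
$$\langle\epsilon,g\rangle^2\le Ctm\{\|g\|^2+t^{-4}mn^3J(g)\}\qquad\text{for all }g\in\mathbb R^n. \tag{21}$$

*Step 1: an oscillating penalty.* Fix $\eta\in(0,1)$ and $p\in C_c^\infty(0,1)$ with $\|p-f''\|_2\le\eta^4$. Fix $\chi\in C_c^\infty(0,1)$ with $\|\chi^{(4)}\|_\infty\le\min\{1/2,(K-1)/(K+1)\}$. For signs $\xi_k$, $0\le k<\lfloor m\rfloor$, put
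$$X(t)=\sum_k\xi_k\chi(t-k),\qquad b=(\eta/w)^4,\qquad\mu_i=b\{1+X^{(4)}(i/w)\}.$$
Then $\mu\in\Lambda_K\cap\mathcal B(b/2,3)$. Define
$$v_i=n^{-2}p(i/n),\qquad\psi_i=w^4X(i/w)v_i,\qquad\Phi_i=w^2X''(i/w)v_i .$$
Taylor's formula gives, uniformly in $i$ and in the signs,
$$(Bv)_i/b=\{1+X^{(4)}(i/w)\}v_i+o(n^{-2}),\qquad(QQ^T\psi)_i=X^{(4)}(i/w)v_i+o(n^{-2}),$$
$$(Q^T\psi)_i=\Phi_i+o(w^2n^{-2}),\qquad(Q^Tv)_i/b=o(w^2n^{-2}),\qquad(QQ^Tv)_i/b=o(n^{-2}).$$
For $\tilde u=v/b-\psi$ it follows that, coordinatewise,
$$a:=Q\mathbf f-H\tilde u=(Q\mathbf f-v)+B\psi+o(n^{-2}).$$
Jensen's inequality for the hat functions gives $\limsup n^3\|Q\mathbf f-v\|^2\le\eta^8$. Also $\|B\psi\|\le C\eta^4\|v\|$. So $\|a\|^2\le C\eta^8n^{-3}$ for large $n$, and
$$\|A\mathbf f-Q^T\tilde u\|^2=\|Q^TTa\|^2\le a^TTa\le C\|a\|^2/b\le C\eta^4m .$$
Since $\|Q^T\tilde u+\Phi\|^2=o(m)$, we have $\|A\mathbf f+\Phi\|^2\le C\eta^4m$.

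Now write $Sy-\mathbf f=\Phi+R$. We have $\epsilon^TS\epsilon\le C\eta m$ and $J(\Phi)\le3\|Q\Phi\|^2\le Cn^{-3}$. Using (8), we obtain for all signs at once
$$\|R\|^2\le C\eta m,\qquad J(R)\le Cn^{-3}. \tag{22}$$
If $\chi=0$, the penalty is constant and $\Phi=0$. Since $\eta$ is arbitrary, (22) proves that $\inf_{\Lambda_1}L_n=o_p(n^{-4/5})$.

*Step 2: choosing the signs.* Let $\beta=\|\chi''\|_2>0$. We have $\Phi=\sum_k\xi_k\phi_k$, where the deterministic vectors $\phi_k$ have disjoint supports and $\|\phi_k\|=\beta|p(k/m)|+o(1)$ uniformly in $k$. Take $\xi_k=\operatorname{sign}\langle\phi_k,\epsilon\rangle$. Riemann sums and Chebyshev's inequality give
$$\|\Phi\|^2/m\to\beta^2\|p\|_2^2,\qquad\langle\Phi,\epsilon\rangle/m\to\sqrt{2/\pi}\,\beta\|p\|_1\quad\text{in probability}.$$
By (22) and (21) with $t=\eta^{-1/4}$, we have $|\langle\epsilon,R\rangle|\le C\eta^{3/8}m$. Also $s(\mu)^2\le1+C\eta m/n$. Since $Ay=\epsilon-\Phi-R$, with probability tending to one,
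$$n\,\mathrm{mGCV}_n(\mu)-\|\epsilon\|^2\le m\{2\beta^2\|f''\|_2^2-\beta\|f''\|_1+C\eta^{3/8}\}.$$
Because $f''\ne0$, the expression in braces is negative if we first scale $\chi$ down and then take $\eta$ small. Put $\Delta=\hat{\mathbf f}-\mathbf f$ for the selected fit. Its residual sum of squares $\|\epsilon-\Delta\|^2$ is at most $n\,\mathrm{mGCV}_n(\mu)+1$. Hence, for some $c_2>0$, with probability tending to one,
$$\langle\epsilon,\Delta\rangle\ge c_2m. \tag{23}$$

*Step 3: the lower bound.* Let $S$, $A$, $\hat b$ and $\hat d$ now refer to $\hat{\boldsymbol\lambda}_K$, and let $M\ge1$ be a large constant.

Suppose first that $\hat d\ge Mm$. Then $\|A\mathbf f\|^2\le J(\mathbf f)/\hat b\le Cm$. By (6) and (8), $\langle\epsilon,S\epsilon\rangle\ge c\hat d$ and $J(S\epsilon)\le C\hat b\hat d$. Inequality (9) at $t^4\hat b$ gives
$$c\hat d^{\,2}\le Ct\hat d\,(\|S\epsilon\|^2+t^{-4}\hat d).$$
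Taking $t$ to be a large absolute constant yields $\|S\epsilon\|^2\ge c\hat d$. Thus $\|\Delta\|\ge\sqrt{cMm}-\sqrt{Cm}\ge\sqrt m$ if $M$ is large enough. Fix such an $M$.

If instead $\hat d<Mm$, then (8) gives $J(\Delta)\le C_Mn^{-3}$. By (21) and (23),
$$c_2^2m^2\le Ctm\,(\|\Delta\|^2+C_Mt^{-4}m).$$
A large fixed $t$ gives $\|\Delta\|^2\ge cm$. In both cases $L_n(\hat{\boldsymbol\lambda}_K)\ge cn^{-4/5}$. □

## References

Aizenman, M. and Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. *Journal of Statistical Physics* **63** 817–835.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proceedings of the 37th International Conference on Machine Learning*. arXiv:1905.12517.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* **34** 251–270.

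Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik* **31** 377–403.

Dal Maso, G. and Modica, L. (1986). Nonlinear stochastic homogenization and ergodic theory. *Journal für die reine und angewandte Mathematik* **368** 28–42.

Kim, H. and Huo, X. (2014). Asymptotic optimality of a multivariate version of the generalized cross validation in adaptive smoothing splines. *Electronic Journal of Statistics* **8** 159–183.

Kneip, A. (1994). Ordered linear smoothers. *The Annals of Statistics* **22** 835–866.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics* **28** 1302–1338.

Li, K. C. (1985). From Stein's unbiased risk estimates to the method of generalized cross validation. *The Annals of Statistics* **13** 1352–1377.

Li, K. C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *The Annals of Statistics* **14** 1101–1112.

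Liu, Z. and Guo, W. (2010). Data driven adaptive spline smoothing. *Statistica Sinica* **20** 1143–1163.

Pintore, A., Speckman, P. and Holmes, C. C. (2006). Spatially adaptive smoothing splines. *Biometrika* **93** 113–125.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206** 167–241. Springer, Berlin.

Reinsch, C. H. (1967). Smoothing by spline functions. *Numerische Mathematik* **10** 177–183.

Wahba, G. and Wang, Y. (1995). Behavior near zero of the distribution of GCV smoothing parameter estimates. *Statistics & Probability Letters* **25** 105–111.

Wang, X., Du, P. and Shen, J. (2013). Smoothing splines with varying smoothing parameter. *Biometrika* **100** 955–970.
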